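# On an Identified Indirect Effect with a Mediational Interpretation under Exposure-Induced Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural indirect effects are not identified when the exposure affects a mediator–outcome confounder, and their randomized interventional analogs can be nonzero when nobody's effect is mediated. Miles (2023) asked whether some nontrivial measure escapes both problems, particularly in longitudinal studies. I construct one for confounders that change through events, such as the onset and resolution of toxicity, when the structural errors are independent over time. Neither monotonicity nor absence of interaction is assumed, and the natural indirect effect remains unidentified. The new measure is identified and is one term of an exact decomposition of the total effect. It satisfies the sharp null criterion for any number of visits and arbitrary feedback between mediators and confounders. With a single mediator it is a nonnegatively weighted average of the true individual indirect effects, so it also satisfies the monotonicity criterion. With feedback it satisfies a visit-by-visit version of that criterion. I also classify the randomized interventional measures that satisfy the criteria in this model.

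## 1 Introduction

The natural indirect effect (NIE) of Robins and Greenland (1992) and Pearl (2001) averages, over individuals, the change in outcome produced by the exposure's effect on a mediator. It is not identified when the exposure affects a confounder of the mediator and outcome, even under a nonparametric structural equation model with independent errors (NPSEM-IE) (Avin et al., 2005). Such confounders are the rule in longitudinal studies. The usual response is to assign each person a mediator drawn at random from a counterfactual distribution (VanderWeele et al., 2014; VanderWeele and Tchetgen Tchetgen, 2017; Zheng and van der Laan, 2017).

Miles (2023) showed what this costs. He proposed that an indirect effect measure should vanish when no individual has an indirect effect, and should have the right sign when all individual effects agree in sign. The randomized interventional indirect effect, $\mathrm{NIE}^R$, meets neither requirement. He left open whether any nontrivial measure meets them under exposure-induced confounding, and singled out longitudinal mediation as the setting where such a measure would matter most.

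Existing approaches take one of three routes.

- The NIE can be identified by assuming monotonicity, absence of interaction, or a known dependence between counterfactual confounders (Robins and Richardson, 2010; Tchetgen Tchetgen and VanderWeele, 2014).
- It can be bounded (Miles et al., 2017; Levis and Bonvini, 2026). The point of the bounds nearest zero satisfies the criteria trivially, but it is zero whenever the bounds cover zero.
- The estimand can be changed. The recanting-twin effects of Díaz (2024) and Vo et al. (2026) satisfy null criteria formulated path by path, rather than for the mediator as a whole. They sum to the total effect only with a remainder, and their signs can differ from those of the natural path-specific effects (Le et al., 2026; Levis and Bonvini, 2026).

In this article, I answer Miles's question affirmatively for confounders that are event histories. The starting point is a feature of his counterexample: the confounder is present under one exposure exactly when it is absent under the other. This cannot happen if the confounder develops over time under independent errors. If one disturbance causes toxicity under the first treatment and another causes it under the second, then some people encounter both. Independence over time leaves the joint distribution of the counterfactual confounders unknown, but it forces certain kinds of individuals to exist. I show that there are always enough of them to assemble a population that reproduces the observed data. The natural effects in that population are identified, and I call them *synchronous effects*.

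The coupling that defines this population is classical. It is the basic coupling of jump processes (Liggett, 1985), realized by thinning (Lewis and Shedler, 1979). Noorbakhsh and Gomez Rodriguez (2022) adopt a monotone thinning model as an assumption about counterfactual point processes. My contribution is to show that the effects computed from this coupling keep a mediational interpretation when the true coupling is a different one. This is similar in spirit to the reading of instrumental variable estimands in the presence of defiers given by de Chaisemartin (2017).

Section 2 gives the notation, criteria and model. Section 3 defines and identifies the synchronous effects. Sections 4 and 5 contain the main theorems, for one mediator and for a mediator process with feedback. Section 6 classifies related measures, and Section 7 examines the assumptions. Section 8 gives an example and Section 9 concludes. Proofs are in the supporting materials.

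## 2 Preliminaries

### 2.1 Notation and estimands

Visits take place at times $0=t_0<\dots<t_K=\tau$, and $C$ denotes baseline covariates. Exposure $A_k$ is assigned at $t_{k-1}$. A confounder process $L(t)$ with values in a finite set $\mathcal L$ then evolves until $t_k$, when the mediator $M_k$ is generated. The initial state $L(0)$ is part of $C$. Write $L_k=L(t_k)$ and $H_k=(C,L_1,M_1,\dots,L_k,M_k)$. A bounded outcome $Y$ follows the last visit. Mediators take values in arbitrary standard Borel spaces, so they may be continuous or multivariate.

I compare two exposure regimes, $\bar a$ and $\bar a^*$, and use $\bar a'$ for either. Each individual has three relevant counterfactual worlds:

- world $1$, with exposure $\bar a$ and outcome $Y^1=Y\{\bar a,\bar M(\bar a)\}$;
- world $0$, with exposure $\bar a^*$ and outcome $Y^0=Y\{\bar a^*,\bar M(\bar a^*)\}$;
- world $\times$, with exposure $\bar a$, mediators copied from world $0$, and outcome $Y^\times=Y\{\bar a,\bar M(\bar a^*)\}$.

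The same superscripts label confounders and histories. The individual indirect and direct effects are
$$\delta=Y^1-Y^\times,\qquad \zeta=Y^\times-Y^0 .$$
Thus $\mathrm{NIE}=E(\delta)$, and the total effect is $\mathrm{TE}=E(\delta+\zeta)$. When $K=1$, I drop visit subscripts and bars.

**Definition 1** (Miles, 2023). An indirect effect measure satisfies

- the *monotonicity criterion* if it is nonnegative whenever $\delta\ge0$ almost surely and nonpositive whenever $\delta\le0$ almost surely;
- the *sharp null criterion* if it is zero whenever $\delta=0$ almost surely;
- the *sharper null criterion* if it is zero whenever, for almost every individual, either $\bar M(\bar a)=\bar M(\bar a^*)$ or $Y(\bar a',\bar m)$ is constant in $\bar m$ for both regimes.

Each criterion implies the next. Miles places the first two hypotheses on the indirect effect at both exposure levels. I require them only at $\bar a$, which makes the positive results below stronger. The first two criteria apply to direct effect measures with $\zeta$ in place of $\delta$.

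### 2.2 Causal modeling assumptions

**Assumption 1** (Structural equations). For unrestricted measurable functions $g$,
$$A_k=g_{A_k}(\bar A_{k-1},H_{k-1},\varepsilon_{A_k}),\quad M_k=g_{M_k}(\bar A_k,H_{k-1},L_k,\varepsilon_{M_k}),\quad Y=g_Y(\bar A_K,H_K,\varepsilon_Y).$$

The confounder changes through finitely many types of event, whose types and times are observed. An event of type $j$ moves the state from $\ell$ to $e_j(\ell)$, where $e_j\circ e_j=e_j$. For example, onset of toxicity sets one component of $\ell$ to one, and resolution sets it to zero. These two events may alternate any number of times. Every finite-state jump process has such a description, with one type for entry into each state.

**Assumption 2** (Independent errors over time). For each type $j$ there is a unit-rate Poisson process $N_j$ of *shocks* on $(0,\tau]\times[0,\Lambda]$, for some finite $\Lambda$. A shock $(t,z)$ of $N_j$ with $t\in(t_{k-1},t_k]$ causes an event of type $j$ if and only if
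$$z\in S_j\{t,\bar A_k,H_{k-1},L(t-)\}.$$
The *trigger sets* $S_j\subseteq[0,\Lambda]$ are jointly measurable, are empty at states with $e_j(\ell)=\ell$, and are otherwise unrestricted. The covariates $C$, the processes $N_j$ and the errors $\varepsilon$ are mutually independent.

This is the continuous-time form of an NPSEM-IE with one node for each event type in each short interval. Theorem 4 treats that discrete model directly. The hazard $\lambda_j(t\mid\bar a',h,\ell)$ is the Lebesgue measure of the trigger set. The data therefore reveal the sizes of the trigger sets, but say nothing about how they overlap across exposures or histories. In particular, an exposure may cause an event in some people and prevent it in others.

Let $F_k(\cdot\mid\bar a',h,\ell)$ be the law of $g_{M_k}(\bar a'_k,h,\ell,\varepsilon_{M_k})$, and let $\mu(\bar a',h)=E\{g_Y(\bar a',h,\varepsilon_Y)\}$.

**Assumption 3** (Positivity). For both regimes and every $k$, $\Pr(A_k=a_k'\mid\bar A_{k-1}=\bar a'_{k-1},H_{k-1})>0$ almost surely. For each $k$, all the laws $F_k(\cdot\mid\bar a',h,\ell)$ have strictly positive densities with respect to a common $\sigma$-finite measure $\nu_k$.

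These assumptions identify neither the NIE nor its sign, as Section 8 shows.

## 3 Synchronous effects and their identification

Fix the histories $h^0$ and $h^\times$ at visit $k-1$. Until the next visit, the pair $(L^0,L^\times)$ is a Markov chain. At state $(\ell^0,\ell^\times)$, write $\lambda_j^0=\lambda_j(t\mid\bar a^*,h^0,\ell^0)$ and $\lambda_j^\times=\lambda_j(t\mid\bar a,h^\times,\ell^\times)$. Let $c_j$ be the measure of the intersection of the two trigger sets. An event of type $j$ occurs
$$\text{in both worlds at rate }c_j,\quad\text{in world }0\text{ alone at rate }\lambda_j^0-c_j,\quad\text{in world }\times\text{ alone at rate }\lambda^\times_j-c_j. \tag{1}$$
The overlap $c_j$ lies between $0$ and $\lambda_j^0\wedge\lambda_j^\times$ and is not identified. Let $\Gamma_k(\cdot\mid h^0,h^\times)$ be the law of the pair at $t_k$. Let $\Gamma_k^S$ be the corresponding law when $c_j$ is replaced by $\lambda_j^0\wedge\lambda_j^\times$.

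**Definition 2** (Synchronous effects). The *synchronous version* of a model replaces each trigger set by the interval $[0,\lambda_j)$ and leaves everything else unchanged. With $E^S$ denoting expectation in that version, the synchronous indirect and direct effects are
$$\mathrm{NIE}^S=E^S(\delta),\qquad \mathrm{NDE}^S=E^S(\zeta).$$

The true model is never assumed to be synchronous.

**Proposition 1.** *Under Assumptions 1–3, $\mathrm{NIE}^S=E(Y^1)-\psi^S$ and $\mathrm{NDE}^S=\psi^S-E(Y^0)$, where*
$$\psi^S=\int\sum_{\bar\ell^0,\bar\ell^\times}\mu(\bar a,h_K^\times)\prod_{k=1}^K\Big\{\Gamma^S_k(\ell^0_k,\ell^\times_k\mid h^0_{k-1},h^\times_{k-1})\,F_k(dm_k\mid\bar a^*,h^0_{k-1},\ell^0_k)\Big\}\,dF_C .$$
*Here the two histories share their covariates and mediators. Both effects are identified, and they sum to the total effect. At any observed law at which the NIE is identified under these assumptions, it equals $\mathrm{NIE}^S$.*

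To compute $\psi^S$, one simulates two copies of a subject from the observed hazards, using the same shocks, and passes the mediators of the first copy to the second.

## 4 Indirect effects with a single mediator

Let $K=1$, which gives the graph of Miles's Theorem 1. Then $L^\times=L^1$, and $\Gamma$ is the joint law of $\{L(a^*),L(a)\}$ given $C$. Independence of the errors gives $E(\delta\mid C,L^0,L^1)=\phi(L^0,L^1)$, where
$$\phi(\ell^0,\ell^1)=\int\mu(a,C,\ell^1,m)\,\{F(dm\mid a,C,\ell^1)-F(dm\mid a^*,C,\ell^0)\}. \tag{2}$$
The average indirect effect within each principal stratum $(\ell^0,\ell^1)$ is thus identified. The difficulty is to know which strata contain anyone.

**Theorem 1.** *Let $K=1$ and suppose Assumptions 1–3 hold. There is a weight $w=w(C,L^0,L^1)\geq0$ with $E(w\mid C)=1$ such that*
$$\mathrm{NIE}^S=E(w\delta),\qquad\mathrm{NDE}^S=E(w\zeta).$$
*Hence $\mathrm{NIE}^S$ satisfies all three criteria, and $\mathrm{NDE}^S$ satisfies both criteria for direct effects.*

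*Moreover, $w\le\kappa(C)$ for a finite constant $\kappa(C)$ determined by the observed hazards. If $0\le Y\le1$, then*
$$\Pr(\delta>0\mid C)\ \ge\ \frac{E^S(\delta\mid C)}{\kappa(C)},\qquad \Pr(\delta<0\mid C)\ \ge\ -\frac{E^S(\delta\mid C)}{\kappa(C)} .$$

The expectations $E(w\delta)$ and $E(w\zeta)$ are taken in the true population, so $\mathrm{NIE}^S$ averages the indirect effects of actual individuals. The weights are not identified, although the weighted average is. The last display is a quantitative form of the criteria: a nonzero synchronous effect gives an identified lower bound on the proportion of people whose effect is mediated in that direction.

The proof rests on the fact that $\Gamma^S$ has the smallest support of all the couplings in (1). A synchronous event in one world alone occurs only when that world has the larger hazard, and then it is possible under every coupling. A synchronous event in both worlds may be impossible under the true coupling. In that case, two separate shocks lead to the same state.

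Consider a single irreversible event with hazards $\lambda$ and $\lambda^*$ under $a$ and $a^*$, and cumulative risks $p,p^*>0$. The margins and
$$\Gamma^S(0,0)=\exp\Big\{-\int_0^\tau\max(\lambda,\lambda^*)\,dt\Big\}$$
determine $\Gamma^S$. The true coupling can lie anywhere between independence and $\Gamma^S$, and one may take
$$\kappa=\max\Big\{\frac1{\max(p,p^*)},\ \frac1{\max(1-p,1-p^*)}\Big\}. \tag{3}$$

## 5 Indirect effects with time-varying mediators and feedback

When mediators affect later confounders, $L^\times$ differs from $L^1$, and $\delta$ involves three confounder processes. The support property fails for three worlds. For instance, every shock that acts in world $1$ might also act in world $0$ or world $\times$, even though world $1$ has the largest hazard. The synchronous version then contains individuals with an event in world $1$ alone, and the true population contains none. The sharp null criterion holds nevertheless.

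To describe directions of effect, let $\tilde Y_k$ be the outcome under $\bar a$ when the first $k$ mediators are copied from world $0$ and the later ones follow their own equations. Then $\tilde Y_0=Y^1$ and $\tilde Y_K=Y^\times$. The individual indirect effect at visit $k$ is $\delta_k=\tilde Y_{k-1}-\tilde Y_k$, and $\delta=\sum_k\delta_k$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, with any number of visits.*

*(a) $\mathrm{NIE}^S$ satisfies the sharp null and sharper null criteria.*

*(b) There are weights $w_k\ge0$ with $E(w_k\mid C)=1$ such that*
$$\mathrm{NIE}^S=\sum_{k=1}^KE(w_k\delta_k),\qquad\mathrm{NDE}^S=E(w_K\zeta).$$
*Hence $\mathrm{NDE}^S$ satisfies the sharp null and monotonicity criteria. Also, $\mathrm{NIE}^S\ge0$ if every $\delta_k\ge0$ almost surely, and likewise with the inequalities reversed.*

*(c) If the trigger sets do not depend on past mediators, then $\mathrm{NIE}^S=E(w_K\delta)$, and all three criteria hold.*

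Part (a) does not follow from part (b). The sharp null allows the $\delta_k$ to be nonzero and to cancel within each individual, whereas (b) weights them differently. The proof of (a) instead shows that, under the sharp null, moving each overlap $c_j$ to its largest value leaves the mean of $Y^\times$ unchanged. That argument uses mediator positivity in an essential way.

Survival outcomes are covered by making death a component of $L$ and defining the mediator after death to be independent noise.

## 6 Related indirect effect measures

Let $K=1$, work within one stratum of $C$, and fix the hazards. Randomized interventional effects give a recipient with confounder value $\ell$ the mediator of a donor with exposure $a'$ and confounder value $\ell'$. Define a *donor measure* to be any functional
$$\theta=\sum_{a',\ell',\ell}\alpha(a',\ell',\ell)\int\mu(a,\ell,m)\,F(dm\mid a',\ell').$$
Here $\ell$ ranges over the states possible under $a$, and $\ell'$ over those possible under $a'$. The real coefficients $\alpha$ may depend on the hazards, but not on $F$ or $\mu$.

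**Theorem 3.** *Over the models that satisfy Assumptions 1–3 and have the given hazards, the following are equivalent for a donor measure $\theta$:*

*(i) it satisfies the sharp null criterion;*

*(ii) it satisfies the sharper null criterion;*

*(iii) $\theta=\sum\beta(\ell^0,\ell^1)\phi(\ell^0,\ell^1)$ for coefficients $\beta$ that vanish outside the support of $\Gamma^S$.*

*It satisfies the monotonicity criterion if and only if, in addition, $\beta\geq0$.*

Three existing measures can now be assessed.

The $\mathrm{NIE}^R$ has $\alpha(a,\ell',\ell)=\Pr(L^1=\ell')\Pr(L^1=\ell)$, whereas (iii) requires this coefficient to vanish for $\ell'\ne\ell$. It therefore fails every criterion as soon as $L(a)$ is nondegenerate. Assumption 2 does not remove the problem that Miles found.

The conditional effect of Zheng and van der Laan (2017) has the form $\sum\beta\phi$, with $\beta$ diagonal and $\beta(\ell,\ell)=\Pr(L^1=\ell)$. Suppose that every hazard that is positive under $a$ is also positive under $a^*$. The synchronous pair can then follow any possible path of $L^1$ along the diagonal, so this effect satisfies all three criteria. Miles (2023, Section S2) expected it to fail them in the unrestricted model. It omits the path $A\to L\to M\to Y$, which $\mathrm{NIE}^S$ includes.

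For a single irreversible event, Tchetgen Tchetgen and VanderWeele (2014) use the coupling with no defiers. If the hazards do not cross, this coupling is $\Gamma^S$. More generally, when $p,p^*>0$, both diagonal strata are occupied in the true population, and the off-diagonal stratum indicated by the sign of $p-p^*$ has probability at least $|p-p^*|$. By (2), their formula, oriented by that sign, satisfies all three criteria even when their monotonicity assumption is false.

## 7 The role of the modeling assumptions

The Poisson description is an idealization. The next result applies to an ordinary NPSEM-IE on a fine time grid.

**Theorem 4.** *Let $K=1$ and $0\le Y\le1$. In place of Assumption 2, suppose that $L$ is generated in finitely many steps. At step $s$, an event of a prescribed type $j(s)$ occurs if an error $\varepsilon_s$ lies in a set depending on $C$, $A$ and the current state. All errors and $C$ are mutually independent, and each such set has probability at most $\eta<1/2$. Define $\mathrm{NIE}^S$ using uniform errors and intervals starting at zero. Then $\delta\ge0$ almost surely implies $\mathrm{NIE}^S\ge-|\mathcal L|^2\eta$, and $\delta\le0$ almost surely implies $\mathrm{NIE}^S\le|\mathcal L|^2\eta$.*

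The error does not grow with the number of steps, so it vanishes as the grid is refined. For a single mediator, the finite-state Markov structure can also be replaced by a continuity condition on identified functions.

**Theorem 5.** *Let $K=1$. In Assumptions 1–3, allow the trigger sets, $g_M$ and $g_Y$ to depend on the entire preceding history of event types and times. Let $S_j$ be empty when the most recent event has type $j$. Suppose that, given $C$ and the sequences of event types, the hazards are jointly continuous in $t$ and the event times, and $\phi$ is continuous in the event times. Then $\mathrm{NIE}^S$ is identified and satisfies all three criteria.*

Two other features cannot be removed. An *identified decomposition* is a pair of functionals of the observed law, one direct and one indirect, that sum to the total effect.

**Theorem 6.**

*(a) Let $K=1$, and let the event history be an arbitrary function of $(C,A,\varepsilon_L)$ in an NPSEM-IE. No identified decomposition satisfies the sharp null criterion in both components.*

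*(b) Let $K=2$ under Assumptions 1–3. No identified decomposition has a direct component satisfying the sharp null criterion and an indirect component satisfying the monotonicity criterion of Definition 1.*

By (a), a valid decomposition requires some structure beyond the unrestricted NPSEM-IE. By (b), the condition on the $\delta_k$ in Theorem 2(b) cannot be weakened to a condition on their sum by choosing a different decomposition. Part (b) refers to the one-sided form of the criterion in Definition 1.

## 8 Interpretation in an adherence example

Consider a hypothetical version of the antiretroviral therapy study discussed by Miles (2023). Let $L$ indicate toxicity, $M$ poor adherence and $Y$ virologic failure. Toxicity has the same hazard under both regimens, with cumulative risk $1/2$. Suppose that
$$\Pr(M=1\mid a^*,\ell)=\tfrac14+\tfrac\ell2,\qquad\Pr(M=1\mid a,\ell)=\tfrac18+\tfrac\ell2,\qquad Y=LM .$$
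Then $\phi(1,1)=-1/8$, $\phi(0,1)=3/8$ and $\phi(\cdot,0)=0$.

Let $x$ be the proportion of patients who would have toxicity under $a$ only. Under Assumption 2, $x$ can take any value in $[0,1/4]$, and $\mathrm{NIE}=-1/16+x/2$. The sharp bounds on the NIE are therefore $[-1/16,1/16]$, which leaves even the existence of mediation unresolved.

In contrast, $\mathrm{NIE}^S=-1/16$, and (3) gives $\kappa=2$. By Theorem 1, at least one patient in 32 is spared virologic failure through the effect of regimen $a$ on adherence. This holds for every coupling the model allows. The bound is attained when $x=1/4$ and $M$ is generated by thresholding one uniform error.

In that last case the NIE is $+1/16$. The two measures can have opposite signs, but by Theorem 1 only when individual indirect effects of both signs are present. A synchronous effect should be read as an average of individual indirect effects in a reweighted population.

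## 9 Discussion

I have shown that an indirect effect can be identified and have a mediational interpretation in a model with exposure-induced confounding, time-varying exposures and feedback, where the natural indirect effect is not identified. The criteria depend on which kinds of individuals exist, whereas the NIE depends on how numerous they are. Independence of errors over time settles enough of the first question without settling the second. For study design, this gives a reason to record when confounding events occur.

Assumption 2 is substantive. It is a cross-world assumption, and it excludes unmeasured persistent causes of the confounder process. I have not addressed the other half of Miles's question, which concerns models with no cross-world independence. The argument also does not extend to diffusion confounders, because two Brownian motions, unlike two Poisson counts with jointly independent increments, can be perfectly negatively dependent. Finally, I have not developed inference. The functional $\psi^S$ involves minima of hazards, so ties between hazards will require care.

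## Supporting materials

### S1 Three lemmas

**Lemma 1.** *Let $X$ be a finite-state Markov chain on $[u,v]$ with bounded measurable rates $q_t(x,y)$, and let $R_t=\{x:\Pr(X_t=x)>0\}$.*

*(i) The sets $R_t$ are nondecreasing. For almost every $t$, $R_t$ is closed under $q_t$, meaning that $x\in R_t$ and $q_t(x,y)>0$ imply $y\in R_t$.*

*(ii) Let $X'$ be another such chain, with $X'_u\in R_u$. If $R_t$ is closed under its rates $q'_t$ for almost every $t$, then $\Pr(X'_t\in R_t)=1$ for every $t$.*

*Proof.* (i) With bounded rates, the chain has positive probability of remaining in any state, so $R_t$ is nondecreasing. If $y\notin R_s$, then $\Pr(X_t=y)=0$ for all $t\le s$, and the forward equation gives
$$\int_u^s\sum_{x\ne y}\Pr(X_t=x)\,q_t(x,y)\,dt=0 .$$
Thus, for almost every $t$ with $y\notin R_t$, no state in $R_t$ has a positive rate to $y$. There are finitely many $y$.

(ii) The expected number of times $t$ at which $X'$ jumps from $R_t$ to its complement is
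$$\int_u^v\sum_{x\in R_t,\,y\notin R_t}\Pr(X'_t=x)\,q_t'(x,y)\,dt=0.$$
Since $R_t$ is nondecreasing, $X'$ cannot leave it in any other way. ∎

**Lemma 2** (Minimal support). *Fix an interval between visits and two histories. For any measurable functions $c_j(t,\ell^0,\ell^\times)\in[0,\lambda^0_j\wedge\lambda_j^\times]$, let $\Gamma^c_t$ be the law at time $t$ of the chain with rates (1). Let $\Gamma_t^S$ be the synchronous law. If $\Gamma^S_t(y)>0$, then $\inf_c\Gamma^c_t(y)>0$.*

*Proof.* Fix $c$, and let $R_t$ be the support of $\Gamma_t^c$. Take a time at which $R_t$ is closed under the rates (1), and a state $(\ell^0,\ell^\times)\in R_t$. I check that each synchronous move with positive rate stays in $R_t$.

A move in world $0$ alone has synchronous rate $(\lambda_j^0-\lambda_j^\times)_+\le\lambda_j^0-c_j$. If this rate is positive, so is the rate under $c$. The same holds for world $\times$.

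A joint move has positive synchronous rate only if both hazards are positive. If $c_j>0$, it also has positive rate under $c$. If $c_j=0$, world $0$ moves alone at rate $\lambda^0_j>0$, so $(e_j\ell^0,\ell^\times)\in R_t$. In that state world $0$ has zero hazard of type $j$, since $e_j\circ e_j=e_j$. World $\times$ therefore moves alone at rate $\lambda_j^\times>0$. Applying closure again gives $(e_j\ell^0,e_j\ell^\times)\in R_t$.

Lemma 1 now shows that $\Gamma_t^S(y)>0$ implies $\Gamma^c_t(y)>0$ for every $c$.

It remains to show that the infimum is attained. The admissible $c$ form a weak-$*$ sequentially compact subset of a finite product of $L^\infty$ spaces. Take a minimizing sequence converging weak-$*$ to some $c$. The corresponding state probabilities are uniformly Lipschitz in time, so a subsequence converges uniformly. The integrated forward equation is linear in the probabilities with coefficients affine in $c$, and so passes to the limit. By uniqueness of its solution, the limit is $\Gamma^c$. ∎

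Define
$$Z_k=\big(C,\ (L_i^0,L_i^\times)_{i\le k},\ (\varepsilon_{M_i})_{i<k}\big),\qquad Z=(Z_K,\varepsilon_{M_K},\varepsilon_Y),$$
$$w_k=\prod_{i\le k}\frac{\Gamma_i^S(L^0_i,L^\times_i\mid H^0_{i-1},H^\times_{i-1})}{\Gamma_i(L^0_i,L^\times_i\mid H^0_{i-1},H^\times_{i-1})}.$$

**Lemma 3** (Reweighting). *Given $C$, the synchronous laws of $Z_k$ and $Z$ have densities $w_k$ and $w_K$ with respect to their true laws. For $t\in[t_{k-1},t_k]$, the synchronous law of $\{H^0_{k-1},H^\times_{k-1},L^0(t),L^\times(t)\}$ is absolutely continuous with respect to its true law.*

*Proof.* Generate the coordinates of $Z$ in temporal order. In both models, the histories $H^0_{i-1}$ and $H^\times_{i-1}$ are the same functions of the coordinates preceding $(L_i^0,L_i^\times)$. Each $\varepsilon$ is independent of the preceding coordinates and has the same law in both models.

The shocks after $t_{i-1}$ are independent of the past, so the conditional law of $(L_i^0,L_i^\times)$ is $\Gamma_i$ in the true model and $\Gamma^S_i$ in the synchronous one. Lemma 2 gives $\Gamma_i^S\ll\Gamma_i$, and multiplying the conditional densities proves the first claim. Stopping the last interval at $t$ proves the second. ∎

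### S2 Proofs

**Proof of Proposition 1.** The law of any single world, including the observed one, depends on the trigger sets only through the hazards. The synchronous version therefore satisfies Assumptions 1–3 and has the same observed law, $E(Y^1)$ and $E(Y^0)$ as the true model. This gives the decomposition and the final assertion. Generating worlds $0$ and $\times$ in temporal order gives $E^S(Y^\times)=\psi^S$.

By independence of the errors, $\lambda_j$, $F_k$ and $\mu$ are the observed hazards, mediator laws and outcome regression among subjects following $\bar a'$. By exposure positivity, they are identified almost everywhere under the law of world $0$ for $\bar a^*$, and under that of world $1$ for $\bar a$.

It remains to check that the synchronous law of the trajectory in world $\times$ is absolutely continuous with respect to that in world $1$. This follows by induction over visits. Given the past, the confounder in world $\times$ evolves as it would in world $1$ from the same history. Its next mediator has a density with respect to $\nu_k$, which is equivalent to $F_k(\cdot\mid\bar a,h,\ell)$. ∎

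**Proof of Theorem 1.** Since $L^1=L^\times$, the outcomes $Y^0$, $Y^\times$ and $Y^1$ are functions of $Z$, and these functions are the same in both models. Lemma 3 gives the two representations with $w=w_1$, also conditionally on $C$. The criteria follow because $w\ge0$.

Set
$$\kappa(C)=\max_{y:\,\Gamma^S(y)>0}\ \frac{\Gamma^S(y)}{\inf_c\Gamma_\tau^c(y)} .$$
This depends only on the hazards and initial state, is finite by Lemma 2, and bounds $w$. If $|\delta|\le1$, then $E(w\delta\mid C)\le\kappa(C)\Pr(\delta>0\mid C)$. The same argument applies to $-\delta$.

For a single irreversible event, $\Gamma(0,0)=\exp\{-\int(\lambda+\lambda^*-c)\,dt\}$. Every $c\in[0,\lambda\wedge\lambda^*]$ arises from suitable trigger sets, so this probability ranges from $(1-p)(1-p^*)$ to $\Gamma^S(0,0)$. The margins are fixed, so $\Gamma(1,1)\ge pp^*$, and $\Gamma\geq\Gamma^S$ off the diagonal. Finally, $\Gamma^S(1,1)\le p\wedge p^*$ and $\Gamma^S(0,0)\le(1-p)\wedge(1-p^*)$. These inequalities show that (3) bounds $w$. ∎

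**Proof of Theorem 2(a).** Suppose $\delta=0$ almost surely. It suffices to prove that $E^S(Y^\times)=E(Y^\times)$.

*Step 1: restarting the three worlds.* Fix $k$ and $t\in[t_{k-1},t_k]$. Fix histories $\mathbf h=(h^0,h^\times,h^1)$ at visit $k-1$, and suppress them from the notation. Let $\omega$ consist of the shocks after $t$ together with $\varepsilon_Y$, and let $\epsilon=(\varepsilon_{M_k},\dots,\varepsilon_{M_K})$. Recursive substitution in the true model defines three functions of the state $\ell$ at time $t$:

- $y_t(\ell,m;\omega)$ is the outcome under $\bar a$ from history $h^\times$, with the remaining mediators set to $m=(m_k,\dots,m_K)$;
- $m_t(\ell;\omega,\epsilon)$ is the vector of remaining mediators in world $0$;
- $y_t^1(\ell;\omega,\epsilon)$ is the outcome in world $1$.

Define
$$W_t(\ell^0,\ell^\times)=E\big[y_t\{\ell^\times,m_t(\ell^0;\omega,\epsilon);\omega\}\big],\qquad V_t(\ell^1)=E\{y^1_t(\ell^1;\omega,\epsilon)\}.$$
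Call $\boldsymbol\ell=(\ell^0,\ell^\times,\ell^1)$ *null at $t$* if
$$y_t\{\ell^\times,m_t(\ell^0;\omega,\epsilon);\omega\}=y_t^1(\ell^1;\omega,\epsilon)\quad\text{for almost every }(\omega,\epsilon).$$
A null triple satisfies $W_t(\ell^0,\ell^\times)=V_t(\ell^1)$.

Given $\mathbf h$, the three confounder processes form a finite-state Markov chain. Let $R_t$ be its support in the true model. The pair $(\omega,\epsilon)$ is independent of the histories and the states at $t$. Since $\delta=0$ almost surely, Fubini's theorem shows that, for almost every $\mathbf h$ and $t$, every element of $R_t$ is null. By Lemma 1(i), we may also assume that $R_t$ is closed under the true rates at $t$. Fix such $\mathbf h$ and $t$, a state $\boldsymbol\ell\in R_t$, and a type $j$.

*Step 2: combining shocks.* For $B\subseteq\{0,\times,1\}$, let $\boldsymbol\ell^B$ be the result of applying $e_j$ to the coordinates in $B$. Call $B$ *active* if the marks $z$ that trigger the event in exactly the worlds in $B$ have positive measure.

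If $B$ and $B'$ are active, then $\boldsymbol\ell^B$ and $\boldsymbol\ell^{B'}$ lie in $R_t$. In state $\boldsymbol\ell^B$, the worlds in $B$ have empty trigger sets of type $j$, and the other trigger sets are unchanged. The marks that triggered $B'$ now trigger $B'\setminus B$. Hence $\boldsymbol\ell^{B\cup B'}\in R_t$ as well.

*Step 3: a mixed difference vanishes.* Put
$$D_jW_t=W_t(e_j\ell^0,e_j\ell^\times)-W_t(e_j\ell^0,\ell^\times)-W_t(\ell^0,e_j\ell^\times)+W_t(\ell^0,\ell^\times).$$
I claim that
$$(\lambda^0_j\wedge\lambda^\times_j-c_j)\,D_jW_t=0. \tag{4}$$
Suppose $c_j<\lambda_j^0\wedge\lambda^\times_j$. Then some active $B$ contains $0$ but not $\times$, and some active $B'$ contains $\times$ but not $0$. By Step 2, the four triples $\boldsymbol\ell$, $\boldsymbol\ell^B$, $\boldsymbol\ell^{B'}$ and $\boldsymbol\ell^{B\cup B'}$ are null. Their first two coordinates are the four arguments in $D_jW_t$.

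Suppose first that $1\notin B$. Then $\boldsymbol\ell$ and $\boldsymbol\ell^B$ have the same third coordinate, and so do $\boldsymbol\ell^{B'}$ and $\boldsymbol\ell^{B\cup B'}$. Substituting $W_t=V_t$ gives $D_jW_t=0$.

Suppose instead that $1\in B$. The null triples $\boldsymbol\ell^B=(e_j\ell^0,\ell^\times,e_j\ell^1)$ and $\boldsymbol\ell^{B\cup B'}=(e_j\ell^0,e_j\ell^\times,e_j\ell^1)$ differ only in world $\times$. Therefore
$$y_t(\ell^\times,m;\omega)=y_t(e_j\ell^\times,m;\omega) \tag{5}$$
holds almost surely at $m=m_t(e_j\ell^0;\omega,\epsilon)$.

Given $\omega$, each future confounder value in world $0$ is a function of the earlier mediators, and each mediator is generated from a fresh error. By Assumption 3, for every starting state $\ell$, the conditional law of $m_t(\ell;\omega,\epsilon)$ given $\omega$ has a strictly positive density with respect to $\nu=\nu_k\otimes\dots\otimes\nu_K$. Hence (5) holds for almost every $\omega$ and $\nu$-almost every $m$. It then also holds almost surely at $m=m_t(\ell^0;\omega,\epsilon)$. Taking expectations at these two values of $m$ gives
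$$W_t(e_j\ell^0,\ell^\times)=W_t(e_j\ell^0,e_j\ell^\times),\qquad W_t(\ell^0,\ell^\times)=W_t(\ell^0,e_j\ell^\times).$$
Again $D_jW_t=0$, which proves (4).

*Step 4: changing the coupling.* Let $\mathcal G_t$ and $\mathcal G^S_t$ be the true and synchronous generators of the pair $(L^0,L^\times)$. By (1),
$$\rho_t:=(\mathcal G^S_t-\mathcal G_t)W_t=\sum_j(\lambda^0_j\wedge\lambda^\times_j-c_j)\,D_jW_t .$$
This is a function of the histories and current states of worlds $0$ and $\times$ only. For almost every $t$, it vanishes almost surely in the true model, by (4). By Lemma 3, it also vanishes almost surely in the synchronous version.

Let $u(t)$ be the synchronous expectation of $W_t$, evaluated at the current histories and states. Between visits, $W_t$ is Lipschitz in $t$ and satisfies the backward equation $\partial_tW_t+\mathcal G_tW_t=0$ almost everywhere. Thus $u$ is Lipschitz there, with $u'(t)=E^S(\rho_t)=0$ almost everywhere. The function $u$ has no jump at a visit, because the mediator has the same conditional law in both models. Finally, $u(0)=E(Y^\times)$ and $u(\tau)=E^S(Y^\times)$. Therefore $\mathrm{NIE}^S=E(Y^1)-E(Y^\times)=0$. ∎

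**Proof of Theorem 2(b) and (c).** The direct effect $\zeta$ is the same function of $Z$ in both models, so Lemma 3 gives $\mathrm{NDE}^S=E(w_K\zeta)$.

Let $v_k(h)$ be the mean outcome under $\bar a$ when the system runs from history $h$ at visit $k$, with no intervention on later mediators. This involves a single world, so it is the same in both models. The errors $\varepsilon_{M_k},\dots,\varepsilon_{M_K},\varepsilon_Y$ and the shocks after $t_k$ are independent of $Z_k$. In either model, the conditional mean of $\delta_k$ given $Z_k$ is therefore
$$\int v_k(H^\times_{k-1},L^\times_k,m)\,\{F_k(dm\mid\bar a,H^\times_{k-1},L_k^\times)-F_k(dm\mid\bar a^*,H^0_{k-1},L_k^0)\}.$$
Lemma 3 gives $E^S(\delta_k)=E(w_k\delta_k)$. Summing over $k$ proves (b).

Under the condition in (c), $L^1=L^\times$ in both models. Then $\delta$ is the same function of $Z$ in both, and Lemma 3 applies directly. ∎

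**Proof of Theorem 3.** By Lemma 2, every stratum in the support of $\Gamma^S$ has positive true probability. By (2), $\phi$ is zero on these strata when $\delta=0$, and has the sign of $\delta$ when that sign is common to all individuals. This proves that (iii) implies (i), and that (iii) with $\beta\ge0$ implies the monotonicity criterion. Statement (i) implies (ii).

Assume (ii), and fix a state $\ell$ possible under $a$. Take synchronous trigger sets, a uniform $\varepsilon_M$, and
$$M=1\{\varepsilon_M\le r(A,L)\},\qquad Y=M\,1(A=a,L=\ell),$$
where $r$ takes values in $(0,1)$. Then $\theta=\sum_{a',\ell'}\alpha(a',\ell',\ell)\,r(a',\ell')$.

Let $T=\{\ell^0:\Gamma^S(\ell^0,\ell)>0\}$, and suppose that $r(a^*,\ell^0)=r(a,\ell)$ for all $\ell^0\in T$. Individuals with $L^1=\ell$ then have $M(a)=M(a^*)$, and all others have outcomes unaffected by $M$. The sharper null holds, so $\theta=0$.

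The common value $r(a,\ell)$ and all remaining values of $r$ can vary freely. Hence $\alpha(\cdot,\cdot,\ell)$ sums to zero, and it vanishes except at $(a,\ell)$ and at the points $(a^*,\ell^0)$ with $\ell^0\in T$. This is (iii), with $\beta(\ell^0,\ell)=-\alpha(a^*,\ell^0,\ell)$.

Finally, take $r=1/2$ everywhere, except that $r(a^*,\ell^0)=1/4$ for one $\ell^0\in T$. Then $\delta\ge0$ and $\theta=\beta(\ell^0,\ell)/4$. The monotonicity criterion therefore forces $\beta\ge0$. ∎

**Proof of Theorem 4.** Condition on $C$, and take the trigger sets to be empty at fixed points of $e_{j(s)}$, which changes nothing. Let $R_s$ be the true support of $(L^0,L^1)$ after step $s$. The pair stays in place with probability at least $1-2\eta>0$, so $R_{s-1}\subseteq R_s$. The inclusion is strict at fewer than $|\mathcal L|^2$ steps.

If $R_s=R_{s-1}$, this set is closed under the true moves of step $s$. The argument in Lemma 2, with probabilities in place of rates, shows that it is closed under the synchronous moves of that step. At each remaining step, the synchronous pair moves with probability at most $\eta$.

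The synchronous pair thus ends outside the true final support with probability at most $|\mathcal L|^2\eta$. On that support, $\phi$ has the sign of $\delta$ by (2). Elsewhere, $|\phi|\le1$. Averaging $\phi$ under the synchronous law gives the result. ∎

**Proof of Theorem 5.** Identification follows as in Proposition 1, and (2) holds with event histories in place of states. Condition on $C$. Give histories with the same sequence of types the Euclidean topology of their event times, and treat different sequences as separate components. Let $R_t$ be the topological support of the true pair of histories at time $t$.

Almost surely, a synchronous pair has finitely many jump times $0<s_1<\dots<s_n<\tau$, and each jump has positive synchronous rate. Let $x_0,\dots,x_n$ be its successive pairs of histories, and put $s_0=0$. I claim that $x_i\in R_t$ for every $t\in(s_i,\tau]$. For $i=0$ this holds because there are no shocks with positive probability.

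Suppose the claim holds for $i-1$, so that $x_{i-1}\in R_{s_i}$. Let jump $i$ have type $j$, and fix $t>s_i$. Take a small neighborhood $U$ of $x_{i-1}$ and a small $b>0$ with $s_i+2b<t$. The true pair lies in $U$ at time $s_i$ with positive probability. Condition on its value there, and evaluate the trigger sets below at these histories.

If jump $i$ occurs in one world, then by continuity that world has the strictly larger hazard throughout $[s_i,s_i+2b]\times U$. With positive probability, the only shock in $(s_i,t]$ has type $j$, arrives before $s_i+b$, and triggers that world alone.

If jump $i$ occurs in both worlds, both hazards are positive throughout $[s_i,s_i+2b]\times U$. With positive probability, there are exactly two shocks in $(s_i,t]$, both of type $j$, placed as follows. The first arrives before $s_i+b$ in the trigger set of world $0$. The second arrives between $s_i+b$ and $s_i+2b$ in the trigger set of world $1$. Since an event cannot immediately repeat, each world has exactly one event.

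Shrinking $U$ and $b$ proves that $x_i\in R_t$. The final synchronous pair therefore lies in $R_\tau$ almost surely. If $\delta\ge0$, then $\phi\ge0$ almost surely in the true model, and by continuity on all of $R_\tau$. Hence $\mathrm{NIE}^S\ge0$. The other direction is symmetric. ∎

**Proof of Theorem 6.** In both parts there are no covariates, and the exposure is randomized once, with $a=1$ and $a^*=0$.

(a) Let $\varepsilon_L$ be Bernoulli$(1/2)$ and let $\varepsilon_M$ be uniform. Set
$$M=1\{\varepsilon_M\le\tfrac14+\tfrac12\,1(L=A)\},\qquad Y=LM .$$
When $L=1$, attach an independently drawn event time. In one model take $L(1)=\varepsilon_L$ and $L(0)=1-\varepsilon_L$, as in Miles's counterexample. Then $M(1)=M(0)$, so $\delta=0$. In a second model take $L(1)=L(0)=\varepsilon_L$, so that $\zeta=0$. The two observed laws agree, so both components of the decomposition must vanish at that law. But $\mathrm{TE}=3/8-1/8=1/4$.

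(b) Fix a small $\eta>0$. Let $M_1=A$ when $\varepsilon_{M_1}=0$ and $M_1=1-A$ when $\varepsilon_{M_1}=1$, where $\Pr(\varepsilon_{M_1}=1)=\eta$. No events occur before the first visit. The second interval has length one, and in it a single irreversible event has hazard $1+M_1$. Let $L$ be its indicator.

The mediator $M_2$ takes values in $\{0,1,\dagger\}$ and is determined by an error with four values:

| Value of $\varepsilon_{M_2}$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Probability | $1-3\eta$ | $\eta$ | $\eta$ | $\eta$ |
| $M_2$ when $A=0$ | $L$ | $1$ | $0$ | $\dagger$ |
| $M_2$ when $A=1$ | $0$ | $1$ | $\dagger$ | $\dagger$ |

Let $Y=0$ if $M_2=\dagger$, and $Y=\max(L,M_2)$ otherwise. Assumption 3 holds. As $\eta\to0$, $\mathrm{TE}\to e^{-1}-e^{-2}$, so $\mathrm{TE}>0$ for small $\eta$.

In a first model, take the trigger set $[0,1+M_1)$. The exposure then enters only the mediator equations, so $\zeta=0$. The indirect component must therefore equal $\mathrm{TE}>0$ at this observed law.

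In a second model, change the trigger set to $[1,2)$ when $A=1$ and $M_1=0$. The observed law is unchanged. If $\varepsilon_{M_1}=0$, worlds $0$, $\times$ and $1$ have trigger sets $[0,1)$, $[1,2)$ and $[0,2)$, so $L^1=\max(L^\times,L^0)$. If $\varepsilon_{M_1}=1$, then $L^1\le L^\times$.

When $\varepsilon_{M_2}=1$, it follows that $Y^1=L^1\le\max(L^\times,L^0)=Y^\times$. When $\varepsilon_{M_2}=2$, both outcomes equal one. In the other two cases, $Y^1=0$. Thus $\delta\le0$ for every individual, and the monotonicity criterion requires a nonpositive indirect component. This is a contradiction. ∎
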